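\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\Cov}{\operatorname{\mathsf{Cov}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}^{n-1}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}
\newcommand{\vpi}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}{\mathbf{a}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\uu}{\mathbf{u}}
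\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\muu}{{\boldsymbol{\mu}}}
\newcommand{\thh}{{\boldsymbol{\theta}}}
\newcommand{\xii}{{\boldsymbol{\xi}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem*{thA}{Theorem~A}
\newtheorem*{thB}{Theorem~B}
\newtheorem*{thC}{Theorem~C}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Shifts of convex sets of a given Gaussian measure]{Exact upper bounds for shifts of convex sets of a given Gaussian measure}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\ga_n$ be the standard Gaussian measure on $\R^n$, and let $A$ be a convex set with $0<\ga_n(A)<1$. We show that the gap between the concave function $\vv\mapsto\ln\ga_n(A+\vv)$ and its tangent at the origin is, for all $\vv$ at once, no less than a fixed average of the corresponding gaps for half-spaces of the same measure. We deduce that, among convex sets of a given measure, a half-space maximizes $\E\ln\ga_n(A+\V)$ for each zero-mean random vector $\V$, and a half-space maximizes $\E\ga_n(A+\V)$ for each symmetric $\V$.

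Thus, among tests of a given size for a zero normal mean (with known covariance) that have convex acceptance regions, a one-sided $z$-test has the least average power under any given symmetric prior. A test with a symmetric convex acceptance region is, at every alternative, at least as powerful as a suitably randomized two-sided $z$-test of the same size based on half of the sample. Whether half of the sample can be replaced here by the whole sample is left open.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

According to Anderson's theorem \cite{anderson}, a symmetric convex set $A\subseteq\R^n$ cannot gain standard Gaussian measure when it is shifted: $\ga_n(A+\vv)\le\ga_n(A)$. Lewandowski, Ryznar, and \.Zak \cite{LRZ} studied the strictness of this inequality. Pinelis \cite{pinelis} showed that, for any unit vector $\uu$ and any $t\ge0$,
\begin{equation}\label{eq:pin}
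	e^{-t^2/2}\le\frac{\ga_n(A+t\uu)}{\ga_n(A)}\le\frac{\Phi(t+a)-\Phi(t-a)}{\Phi(a)-\Phi(-a)},
\end{equation}
where $2a$ is the width of $A$ in the direction $\uu$, and that these bounds are exact. He used \eqref{eq:pin} to bound the power of the test for a normal mean whose acceptance region is $A$.

In high dimensions the width is usually large, and then the upper bound in \eqref{eq:pin} says little. What one prescribes for a test is its size $1-\ga_n(A)$, and one would like to know how much power is guaranteed by the size and the convexity alone. Against a single alternative nothing is gained, since $A$ may be a cylinder along the shift. But $A$ cannot be insensitive to all shifts. So, the problem is to bound the whole function $\vv\mapsto\ga_n(A+\vv)$ or, dually, its averages with respect to arbitrary prior distributions. It is natural to allow nonsymmetric sets as well, because the tests with convex acceptance regions form a complete class \cite{birnbaum}.

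For a symmetric convex $A$ and a centered isotropic Gaussian prior, the average of $\ga_n(A+\vv)$ is the measure of a dilate of $A$, and the problem is solved by the S-inequality of Lata{\l}a and Oleszkiewicz \cite{LO}. The second derivatives of $\ga_n(A+\vv)$ at $\vv=\0$ are, up to a constant factor, the convex influences of De, Nadimpalli, and Servedio \cite{DNS}. For a closed convex $A$ and any symmetric random vector $\V$, Fogarty \cite{fogarty} showed that $\E\ga_n(A+\V)\le\ga_n(A)$ whenever the left-hand side is at least $1/2$. Kur and Bizeul \cite[Section~4.3]{KB} discuss quantitative forms of Anderson's inequality for norms, under conditions such as uniform convexity.

In this paper we compare an arbitrary convex set, under all shifts simultaneously, with a random half-space of the same measure (Theorem~\ref{th:main}). The bound does not involve the dimension and is an identity for half-spaces. It yields the exact solution of the above problem over all convex sets, for every symmetric prior (Theorem~\ref{th:arith}). It is obtained from a Gaussian Minkowski inequality with a remainder term (Theorem~\ref{th:bodies}). For symmetric convex sets we deduce a comparison with a random slab (Theorem~\ref{th:sym}). That last comparison loses a factor of $\sqrt2$ in the length of the shift, and we do not claim it to be exact.

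We shall rely on three known results. Call a convex body (that is, a compact convex set with nonempty interior) \emph{smooth} if its boundary is of class $C^\infty$ and has positive curvature. The first result combines Brenier's theorem \cite{brenier} with the boundary regularity due to Caffarelli \cite{caffarelli} and Urbas \cite{urbas}.

\begin{thA}
For any smooth convex bodies $A$ and $B$ in $\R^n$ there is a map $T\colon A\to B$, continuously differentiable up to the boundary, such that for all $\x\in A$ the Jacobian matrix $T'(\x)$ is symmetric and positive definite and
\begin{equation*}
	\frac{e^{-\|\x\|^2/2}}{\ga_n(A)}=\frac{e^{-\|T(\x)\|^2/2}}{\ga_n(B)}\,\det T'(\x).
\end{equation*}
\end{thA}

By a \emph{needle} we mean a probability measure on an open, possibly unbounded, interval of a line in $\R^n$, whose density with respect to length is $e^{-W}$ for a smooth function $W$ with $W''\ge1$. The second result is Klartag's localization theorem \cite[Theorem~1.2]{klartag}, applied to the indicator of $A$ minus its mean.

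\begin{thB}
If $A\subseteq\R^n$ is a Borel set with $0<\ga_n(A)<1$, then $\ga_n$ is a mixture of needles $\mu$ each of which satisfies $\mu(A)=\ga_n(A)$.
\end{thB}

For $n=1$ both theorems are elementary. The third result, a case of Ehrhard's inequality \cite{ehrhard}, is needed only for Theorem~\ref{th:arith}.

\begin{thC}
If $A\subseteq\R^n$ is convex and $0<\ga_n(A)<1$, then $\Phi^{-1}(\ga_n(A+\vv))$ is concave in $\vv\in\R^n$.
\end{thC}

The remainder term that we extract from Theorem~A is familiar from transport proofs of Gaussian inequalities; see Cordero-Erausquin \cite{CE}. Figalli, Maggi, and Pratelli \cite{FMP} estimated such a remainder by a trace inequality in the Euclidean isoperimetric problem, and Kolesnikov and Milman \cite{KM} studied related infinitesimal inequalities on the boundaries of convex sets in Gauss space. Needle decompositions were used to prove isoperimetric inequalities in \cite{klartag,CM}. The new step here is to estimate the transport remainder exactly, along needles that depend on $A$ but not on the shift. The main difficulty is that a needle may meet the boundary of $A$ obliquely; this is dealt with in Lemmas~\ref{lem:matrix} and \ref{lem:1d}.

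\medskip
\hrule
\medskip

The following notation is in force throughout:
\begin{itemize}
\item $\ip\cdot\cdot$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\Sph$ is the unit sphere;
\item $\ZZ=(Z_1,\dots,Z_n)$ has distribution $\ga_n$ and density $\vpi_n$, while $\Phi$ and $\vpi$ are the distribution function and the density of $Z_1$;
\item unless otherwise stated, $A$ is a closed convex subset of $\R^n$, not necessarily symmetric, with $0<\ga_n(A)<1$, and
\begin{equation*}
	b:=\Phi^{-1}(\ga_n(A)),\qquad \mm_A:=\E(\ZZ\,|\,\ZZ\in A);
\end{equation*}
\item $h_A(\uu):=\sup\{\ip\x\uu\colon\x\in A\}$ is the support function of $A$;
\item $\nn(\x)$ is the outer unit normal to $A$ at $\x\in\partial A$, defined almost everywhere with respect to the Hausdorff measure $\HH$;
\item $\si_A$ is the Gaussian surface area measure of $A$, that is, the finite measure on $\Sph$ such that $\int\eta\,d\si_A=\int_{\partial A}\eta(\nn)\,\vpi_n\,d\HH$ for Borel $\eta\ge0$;
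\item $\la:=\vpi/\Phi$ and, for real $t$,
\begin{equation}\label{eq:D}
	D_b(t):=\ln\Phi(b)+\la(b)\,t-\ln\Phi(b+t),
\end{equation}
so that $D_b(t)>0$ for $t\ne0$, by the strict concavity of $\ln\Phi$;
\item $\psi_a(t):=\Phi(t+a)-\Phi(t-a)=\P(|Z_1+t|\le a)$ for $a>0$ and real $t$.
\end{itemize}

\section{Statements of results}\label{results}

\subsection{Exact upper bounds for arbitrary convex sets}

\begin{theorem}\label{th:main}
There is a probability measure $\nu=\nu_A$ on $\Sph$ such that $\vpi(b)\,\nu\le\si_A$ and, for all $\vv\in\R^n$,
\begin{equation}\label{eq:main}
	\ln\frac{\ga_n(A+\vv)}{\ga_n(A)}\le-\ip{\mm_A}\vv-\int D_b(\ip\uu\vv)\,\nu(d\uu).
\end{equation}
In particular,
\begin{equation}\label{eq:prod}
	\ga_n(A+\vv)\,\ga_n(A-\vv)\le\exp\int\ln\big[\Phi(b+\ip\uu\vv)\,\Phi(b-\ip\uu\vv)\big]\,\nu(d\uu).
\end{equation}
\end{theorem}

Proofs are deferred to Section~\ref{proofs}.

Without the integral, \eqref{eq:main} would only express the log-concavity of $\ga_n(A+\vv)$ in $\vv$. The condition $\vpi(b)\,\nu\le\si_A$ places $\nu$ on the normals to $A$. For a polyhedron, $\nu$ is thus a system of weights on the facets.

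The bound \eqref{eq:main} is exact. Indeed, for the half-space
\begin{equation*}
	H_\uu:=\{\x\in\R^n\colon\ip\x\uu\le b\},\qquad\uu\in\Sph,
\end{equation*}
the measure $\nu$ must be the point mass at $\uu$, and \eqref{eq:main} is an equality for every $\vv$. So, $D_b(t)$ cannot be increased at any pair $(b,t)$. Taking expectations in \eqref{eq:main} gives the following extremal property of half-spaces.

\begin{corollary}\label{cor:geom}
For any random vector $\V$ in $\R^n$ with $\E\V=\0$,
\begin{equation*}
	\E\ln\ga_n(A+\V)\le\sup_{\uu\in\Sph}\E\ln\ga_n(H_\uu+\V).
\end{equation*}
\end{corollary}

For symmetrically distributed shifts the logarithms can be removed.

\begin{theorem}\label{th:arith} \rule{0pt}{0pt}
\begin{enumerate}[(i)]
\item If $\ga_n(A)\ge1/2$ and $\nu$ is as in Theorem~\ref{th:main}, then for all $\vv\in\R^n$
\begin{equation*}
	\ga_n(A+\vv)+\ga_n(A-\vv)\le\int\big[\Phi(b+\ip\uu\vv)+\Phi(b-\ip\uu\vv)\big]\,\nu(d\uu).
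\end{equation*}
\item For any value of $\ga_n(A)\in(0,1)$ and any random vector $\V$ that is independent of $\ZZ$ and equal to $-\V$ in distribution,
\begin{equation*}
	\P(\ZZ+\V\in A)\le\max_{\uu\in\Sph}\P(\ZZ+\V\in H_\uu).
\end{equation*}
\end{enumerate}
\end{theorem}

Since each $H_\uu$ is a convex set of the same measure as $A$, the bounds in Corollary~\ref{cor:geom} and Theorem~\ref{th:arith}(ii) are exact for each distribution of $\V$ allowed there.

With $\nu$ as in Theorem~\ref{th:main}, let
\begin{equation*}
	Q:=\int\uu\uu^\top\,\nu(d\uu),
\end{equation*}
so that $Q$ is positive semidefinite and $\tr Q=1$. The Hessian of $\ln\ga_n(A+\vv)$ at $\vv=\0$ is $\Cov(\ZZ\,|\,\ZZ\in A)-I_n$, and $D_b''(0)=1-\Var(Z_1\,|\,Z_1\le b)$. So, the second-order terms in \eqref{eq:main} give

\begin{corollary}\label{cor:cov}
In the sense of quadratic forms,
\begin{equation*}
	\Cov(\ZZ\,|\,\ZZ\in A)\le I_n-\big(1-\Var(Z_1\,|\,Z_1\le b)\big)\,Q,
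\end{equation*}
with equality for half-spaces.
\end{corollary}

If $A$ is bounded, then its shift in Theorem~\ref{th:main} may be replaced by any convex body.

\begin{theorem}\label{th:bodies}
Let $A$ be a convex body. There is a probability measure $\nu$ on $\Sph$ such that $\vpi(b)\,\nu\le\si_A$ and, for all convex bodies $B\subset\R^n$,
\begin{equation}\label{eq:bodies}
	\ln\frac{\ga_n(B)}{\ga_n(A)}\le\frac1{\ga_n(A)}\int(h_B-h_A)\,d\si_A-\int D_b(h_B-h_A)\,d\nu.
\end{equation}
\end{theorem}

\subsection{Bounds for symmetric convex sets}

Here is a counterpart of \eqref{eq:pin} in which the measure of the set takes the place of its width.

\begin{theorem}\label{th:sym}
Suppose that $A=-A$, and define $p>0$ by $\psi_p(0)=\ga_n(A)$. Then, with $\nu$ and $Q$ as above, for all $\vv\in\R^n$
\begin{equation}\label{eq:sym}
\begin{aligned}
	\psi_p(\|\vv\|)\le\ga_n(A+\vv)
	&\le\exp\int\ln\psi_p\Big(\frac{\ip\uu\vv}{\sqrt2}\Big)\,\nu(d\uu)\\
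	&\le\psi_p\Big(\sqrt{\ip{Q\vv}\vv/2}\,\Big).
\end{aligned}
\end{equation}
\end{theorem}

The lower bound in \eqref{eq:sym} is known (cf.\ Kuelbs and Li \cite{KL}) and is included for comparison.

\begin{remark}\label{rem:l1}
Let $A$ be the centered $\ell_1$ ball of measure $1/2$, and let $\e_1$ be the first basis vector. The width of $A$ in the direction $\e_1$ is of order $n$, so that the upper bound in \eqref{eq:pin} with $\uu=\e_1$ tends to $1$ whenever $t=o(n)$. On the other hand, averaging $\nu$ over the symmetries of $A$, we may take $Q=I_n/n$, and then \eqref{eq:sym} gives $\ga_n(A+t\e_1)\le\psi_p(t/\sqrt{2n})$. The scale $\sqrt n$ is the correct one, since $\ga_n(A+t\e_1)\to1/2$ for $t=o(\sqrt n)$ by the central limit theorem.
\end{remark}

\begin{remark}\label{rem:open}
For the slab $A=\{\x\colon|\ip\x\uu|\le p\}$ we have $\ga_n(A+\vv)=\psi_p(\ip\uu\vv)$. So, the constant $2$ in \eqref{eq:sym} cannot be replaced by a number less than $1$. We have not been able to decide whether it can be replaced by $1$. If it can, the resulting statement would contain the S-inequality of \cite{LO}.
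\end{remark}

\subsection{Hypothesis testing}

Suppose that we observe a Gaussian random vector $\Y$ in $\R^n$ with mean $\muu$ and a known nonsingular covariance matrix $\Si$, and that we reject the hypothesis $\muu=\0$ when $\Y\notin A$. Write $\be(\muu):=\P_\muu(\Y\notin A)$ for the power, $\al:=\be(\0)$ for the size, and $z_\al:=\Phi^{-1}(1-\al)$. If $\ip\av{\Si\av}=1$, then the one-sided and two-sided $z$-tests in the direction $\av$ reject when $\ip\av\Y>z_\al$ and when $|\ip\av\Y|>z_{\al/2}$, respectively. Both have size $\al$.

\begin{corollary}\label{cor:H} \rule{0pt}{0pt}
\begin{enumerate}[(i)]
\item For any prior distribution of $\muu$ that is symmetric about $\0$, the minimum of the average power over all tests of size $\al\in(0,1)$ with convex acceptance regions is attained at a one-sided $z$-test.
\item If $A=-A$, then there is a random vector $\av$, independent of $\Y$ and with a distribution depending only on $A$ and $\Si$, such that $\ip\av{\Si\av}=1$ and
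\begin{equation}\label{eq:H}
	\be(\muu)\ge\P_{\muu/\sqrt2}\big(|\ip\av\Y|>z_{\al/2}\big)\quad\text{for all }\muu\in\R^n.
\end{equation}
If $A=\{\x\colon|\ip{\av_i}\x|\le c_i\text{ for }i=1,\dots,N\}$ with $\ip{\av_i}{\Si\av_i}=1$ for all $i$, then $\av$ can be taken with values in $\{\av_1,\dots,\av_N\}$.
\end{enumerate}
\end{corollary}

When $\Y$ is a normalized sample mean, replacing $\muu$ by $\muu/\sqrt2$ amounts to halving the sample. So, take any rule that rejects when at least one of several correlated $z$-statistics exceeds its critical value in absolute value. By \eqref{eq:H}, this rule is at every alternative at least as powerful as the following one: draw one of the statistics by lot, with suitable fixed probabilities, compute it from half of the data, and spend the whole size $\al$ on it.

\section{Proofs}\label{proofs}

Most of the work goes into Theorem~\ref{th:bodies}, which will be proved first. The deficit in \eqref{eq:bodies} will be expressed through the map $T$ of Theorem~A and then restricted to one needle (Lemma~\ref{lem:loc}). On that needle, a matrix inequality (Lemma~\ref{lem:matrix}) leads to a one-dimensional variational problem (Lemma~\ref{lem:1d}). After that we shall prove Theorem~\ref{th:main}, Corollary~\ref{cor:geom}, Theorems~\ref{th:arith} and \ref{th:sym}, and Corollary~\ref{cor:H}.

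Let $\rho(z):=z+\la(z)=\E(z-Z_1\,|\,Z_1\le z)>0$. Then
\begin{equation}\label{eq:la}
	\la'=-\la\rho<0,\qquad\rho'(z)=1-\la(z)\rho(z)=\Var(Z_1\,|\,Z_1\le z)>0,
\end{equation}
and $\la(z)\sim|z|$ as $z\to-\infty$. By Sampford's inequality \cite{sampford}, $\la$ is convex:
\begin{equation}\label{eq:samp}
	\la''=\la\,(\rho^2+\la\rho-1)>0.
\end{equation}

For $x>-1$ and for symmetric positive definite $n\times n$ matrices $S$, put
\begin{equation*}
	F(x):=x-\ln(1+x),\qquad\FF(S):=\tr(S-I_n)-\ln\det S.
\end{equation*}
The function $F$ is convex and nonnegative, with $F(0)=0$, and $\FF(S)$ is the sum of the values of $F$ at the eigenvalues of $S-I_n$.

\begin{lemma}\label{lem:matrix}
Let $\uu,\thh\in\Sph$ with $c:=\ip\uu\thh>0$, let $\tau\in[0,1]$, and let $S$ be symmetric and positive definite. Then for every $m>-1$ such that $m\ge-c$
\begin{equation}\label{eq:matrix}
	\FF(S)\ge F(m)+F'(m)\big(\tau\ip{(S-I_n)\thh}\uu-m\big).
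\end{equation}
\end{lemma}

\begin{proof}
Let $\ka:=F'(m)=m/(1+m)<1$ and $\eta:=-\ka(1-c)$. The condition $m\ge-c$ means that $\eta\le c$. The matrix
\begin{equation*}
	P:=\tfrac12\,\ka\tau\,(\uu\thh^\top+\thh\uu^\top)
\end{equation*}
has, apart from zeros, the eigenvalues $\tau(\ka+\eta/2)=\tau\ka(1+c)/2$ and $\tau\eta/2$, both less than $1$. Since $F(m)-\ka m=-F(-\ka)$, the right-hand side of \eqref{eq:matrix} equals $\tr P(S-I_n)-F(-\ka)$. Also,
\begin{equation*}
	\FF(S)+\FF(I_n-P)-\tr P(S-I_n)=\FF\big(S^{1/2}(I_n-P)S^{1/2}\big)\ge0.
\end{equation*}
So, it is enough to show that $\FF(I_n-P)\le F(-\ka)$. As $F(\tau x)\le F(x)$, this will follow from
\begin{equation}\label{eq:FF}
	F(-\ka-\eta/2)+F(-\eta/2)\le F(-\ka).
\end{equation}

If $\ka\ge0$, then $-\ka-\eta/2$ and $\eta/2$ are nonpositive numbers with sum $-\ka$. We have $F(-\eta/2)\le F(\eta/2)$, and $F$ is superadditive on $(-1,0]$. This gives \eqref{eq:FF}.

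If $k:=-\ka>0$, then $\eta\ge0$, and \eqref{eq:FF} can be rewritten as
\begin{equation*}
	(1+k-\eta/2)(1-\eta/2)\ge(1+k)e^{-\eta}.
\end{equation*}
To verify this, note that $e^{-\eta}\le1-\eta+\eta^2/2$, that
\begin{equation*}
	(1+k-\eta/2)(1-\eta/2)-(1+k)(1-\eta+\eta^2/2)=\frac\eta2\Big(k(1-\eta)-\frac\eta2\Big),
\end{equation*}
and that $k(1-\eta)\ge k(1-c)=\eta$.
\end{proof}

The restriction $m\ge-c$ is the cost of a needle being oblique to the boundary. The next lemma shows that this cost is fully offset by the obstacle \eqref{eq:obst}, which becomes more restrictive as $c$ decreases.

\begin{lemma}\label{lem:1d}
Let $b,t\in\R$ and $c\in(0,1]$. Let $y$ and $L$ be functions on $(-\infty,b]$ such that $y$, $y'$, and $L$ are bounded and continuous. Suppose that for all $z\le b$
\begin{equation}\label{eq:obst}
	y(z)\le\ell(z):=t+c(b-z)
\end{equation}
and
\begin{equation}\label{eq:L}
	L(z)\ge F(m)+F'(m)(y'(z)-m)\quad\text{whenever }m>-1\text{ and }m\ge-c.
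\end{equation}
Then
\begin{equation}\label{eq:1d}
	C:=\int_{-\infty}^b\Big(\frac{y^2}2+L\Big)\vpi\,dz+\vpi(b)\big(t-y(b)\big)\ge\Phi(b)\,D_b(t).
\end{equation}
\end{lemma}

\begin{proof}
Write $J(w):=\int_{-\infty}^b\big(w^2/2+F(w')\big)\vpi\,dz$.

\emph{Step 1: a sufficient condition.} Let $w$ be a bounded $C^1$ and piecewise $C^2$ function on $(-\infty,b]$ with $w(b)=t$, whose derivative is bounded, bounded away from $-1$, and no less than $-c$. Put $\ka:=F'(w')<1$, and suppose that
\begin{equation}\label{eq:EL}
	(\ka\vpi)'=(w+q)\vpi,\quad\text{where}\quad q\,(w-y)\ge0.
\end{equation}
Then $C\ge J(w)$. Indeed, using \eqref{eq:L} with $m=w'(z)$ and integrating by parts, we get
\begin{align*}
	C-J(w)&\ge\int_{-\infty}^b\big[w\,(y-w)+\ka\,(y-w)'\big]\vpi\,dz+\vpi(b)\big(t-y(b)\big)\\
	&=\int_{-\infty}^bq\,(w-y)\,\vpi\,dz+\big(1-\ka(b)\big)\vpi(b)\big(t-y(b)\big)\ge0.
\end{align*}

\emph{Step 2: the extremals.} For real $r$, define $y_r$ on $(-\infty,b]$ by
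\begin{equation}\label{eq:yr}
	\frac{\Phi(z+y_r(z))}{\Phi(b+r)}=\frac{\Phi(z)}{\Phi(b)}.
\end{equation}
Then $y_r(b)=r$, the function $y_r$ has the sign of $r$, and
\begin{equation}\label{eq:yr'}
	1+y_r'=\frac{\Phi(b+r)}{\Phi(b)}\,\frac{\vpi(z)}{\vpi(z+y_r)}=\frac{\la(z)}{\la(z+y_r)}.
\end{equation}
By \eqref{eq:yr}, the integral of $\la$ from $z$ to $z+y_r(z)$ does not depend on $z$. Hence, as $z\to-\infty$, we have $y_r\to0$ and then, by \eqref{eq:yr'}, $y_r'\to0$. Next, \eqref{eq:yr'} gives
\begin{equation*}
	F'(y_r')\,\vpi(z)=\vpi(z)-\frac{\Phi(b)}{\Phi(b+r)}\,\vpi(z+y_r).
\end{equation*}
Differentiating this and using \eqref{eq:yr'} again, we obtain
\begin{equation}\label{eq:ELr}
	\big(F'(y_r')\,\vpi\big)'=y_r\,\vpi.
\end{equation}
Taking logarithms in \eqref{eq:yr'}, we also have
\begin{equation*}
	\frac{y_r^2}2+F(y_r')=y_r'-zy_r-\ln\frac{\Phi(b+r)}{\Phi(b)}.
\end{equation*}
Since $(y_r'-zy_r)\vpi=(y_r\vpi)'$, it follows that
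\begin{equation}\label{eq:J}
	J(y_r)=\Phi(b)\,D_b(r).
\end{equation}
If $r\ge0$, then $y_r'\ge0$, by \eqref{eq:yr'} and \eqref{eq:la}. If $r<0$, then $-1<y_r'<0$ and $y_r$ is concave, because
\begin{equation*}
	\frac d{dz}\ln(1+y_r')=\rho(z+y_r)(1+y_r')-\rho(z)<0.
\end{equation*}

\emph{Step 3: the case $y_t'\ge-c$ on $(-\infty,b]$.} Here \eqref{eq:1d} follows from Step~1 with $w=y_t$ and $q=0$, in view of \eqref{eq:ELr} and \eqref{eq:J}. In particular, the lemma is now proved for $c=1$.

\emph{Step 4: the remaining case.} Now $t<0$, $c<1$, and, by the concavity of $y_t$, $y_t'(b)<-c$. Let $z_0:=b+t/c<b$, so that $\ell(z_0)=0$. The maximum of $y_r-\ell$ over $[z_0,b]$ is continuous in $r$. It is positive for $r=t$, since $y_t(b)=\ell(b)$ and $y_t'(b)<\ell'(b)$. It tends to $-\infty$ as $r\to-\infty$, since $y_r(z)\le b+r-z$. Fix $r<t$ for which this maximum is $0$, and let $z_1$ be a point where it is attained. As $y_r(z_0)<0=\ell(z_0)$ and $y_r(b)=r<\ell(b)$, we have $z_0<z_1<b$, and hence $y_r'(z_1)=-c$. Define
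\begin{equation*}
	w:=y_r\ \text{ on }(-\infty,z_1],\qquad w:=\ell\ \text{ on }[z_1,b].
\end{equation*}
Then $w$ is a concave $C^1$ function, $-c\le w'\le0$, and $w(b)=t$.

Let us check \eqref{eq:EL}. On $(-\infty,z_1)$ it holds with $q=0$, by \eqref{eq:ELr}. On $(z_1,b)$ we have $\ka=-k$, where $k:=c/(1-c)$, and so $q(z)=kz-\ell(z)$, which is increasing in $z$. Letting $z\uparrow z_1$ in the identity $\ka'-z\ka=y_r$, which is \eqref{eq:ELr}, we find that
\begin{equation*}
	q(z_1+)=kz_1-y_r(z_1)=-\ka'(z_1-)\ge0,
\end{equation*}
because $y_r$ is concave. Thus, $q\ge0$ on $(z_1,b)$, and there $w-y=\ell-y\ge0$ by \eqref{eq:obst}.

So, $C\ge J(w)$ by Step~1. Finally, $w(z)\le t+b-z$, and the already proved case $c=1$, applied to $w$ and $F(w')$ in place of $y$ and $L$, yields $J(w)\ge\Phi(b)D_b(t)$.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $A$ be a smooth convex body, let $E_0\colon A\to[0,\infty)$ and $E_1\colon\partial A\to[0,\infty)$ be continuous, and let $\ep>0$. Then there are $\x_0\in\partial A$, $\thh\in\Sph$, and a $C^1$ function $s$ on $(-\infty,b]$ with $s(b)=0$ and $0<s'\le1$, such that $\x(z):=\x_0+s(z)\thh\in A$ for all $z\le b$ and
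\begin{equation}\label{eq:loc}
	\int_{-\infty}^bE_0(\x(z))\,\vpi(z)\,dz+\vpi(b)\,E_1(\x_0)
	\le\int_AE_0\,d\ga_n+\int_{\partial A}E_1\,\vpi_n\,d\HH+\ep.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the nearest-point projection onto $A$. For $r>0$, let $E^r(\x)$ equal $E_0(\x)$ if $\x\in A$, equal $E_1(\Pi\x)/r$ if $0<\|\x-\Pi\x\|\le r$, and equal $0$ otherwise. Then
\begin{equation}\label{eq:tube}
	\int E^r\,d\ga_n\underset{r\downarrow0}\longrightarrow\int_AE_0\,d\ga_n+\int_{\partial A}E_1\,\vpi_n\,d\HH.
\end{equation}
By Theorem~B, for each $r$ there is a needle $\mu$, on some interval $K$, such that
\begin{equation}\label{eq:needle}
	\mu(A)=\Phi(b)\quad\text{and}\quad\int E^r\,d\mu\le\int E^r\,d\ga_n.
\end{equation}

The set $K\cap A$ is an interval. Suppose that $K\setminus A$ has two components. Then, by the intermediate value theorem, $K$ can be cut at a point of $K\cap A$ into two intervals in each of which $A$ has conditional measure $\Phi(b)$. Both conditional measures are needles, and at least one of them satisfies \eqref{eq:needle}. So, we may assume that $K\setminus A$ is connected. Then $K$ consists of points $\x_0+s\thh$, with $\x_0\in\partial A$ and $\thh\in\Sph$, which belong to $A$ exactly when $s\le0$.

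Let $M$ be the distribution function of the coordinate $s$ under $\mu$, and put $s(z):=M^{-1}(\Phi(z))$ for all real $z$. Then $s(b)=0$, and $\x(Z_1)$ has distribution $\mu$. We recall the standard proof that $0<s'\le1$. One has $s'=(i/j)\circ\Phi$, where $i:=\vpi\circ\Phi^{-1}$ and $j:=M'\circ M^{-1}$ are positive functions on $(0,1)$ with $i''=-1/i$ and $j''\le-1/j$. Also, $i(0+)=i(1-)=0$. So, if $i>j$ somewhere, then $i-j$ has a positive interior maximum, at which $(i-j)''\ge1/j-1/i>0$, a contradiction.

For $z\in(b,b+r]$ the point $\x(z)$ is outside $A$, and both $\x(z)$ and $\Pi\x(z)$ are within distance $r$ of $\x_0$. Hence, with $\omega$ denoting the modulus of continuity of $E_1$,
\begin{equation*}
	\int E^r\,d\mu\ge\int_{-\infty}^bE_0(\x(z))\,\vpi(z)\,dz+\frac{\Phi(b+r)-\Phi(b)}r\,\big(E_1(\x_0)-\omega(r)\big).
\end{equation*}
Since $E_1$ is bounded, \eqref{eq:loc} now follows from \eqref{eq:tube} and \eqref{eq:needle} if $r$ is small enough.
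\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bodies}]
For a convex body $B$, let $f_B:=h_B-h_A$ and
\begin{equation*}
	\Delta_B:=\int f_B\,d\si_A-\ga_n(A)\ln\frac{\ga_n(B)}{\ga_n(A)}.
\end{equation*}
We shall show that, for any convex bodies $B_1,\dots,B_N$, any nonnegative numbers $\pi_1,\dots,\pi_N$, and any continuous $\eta\colon\Sph\to[0,\infty)$,
\begin{equation}\label{eq:dual}
	\min_{\uu\in\Sph}\Big[\sum_{j=1}^N\pi_j\big(\Phi(b)D_b(f_{B_j}(\uu))-\Delta_{B_j}\big)+\vpi(b)\eta(\uu)-\int\eta\,d\si_A\Big]\le0.
\end{equation}

This will suffice. Indeed, the functions of $\uu$ in the brackets form a convex cone in $C(\Sph)$. By \eqref{eq:dual}, this cone is disjoint from the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is then a probability measure $\nu$ on $\Sph$ with respect to which every function in the former cone has a nonpositive integral. This means that $\Phi(b)\int D_b(f_B)\,d\nu\le\Delta_B$ for all $B$, which is \eqref{eq:bodies}, and that $\vpi(b)\,\nu\le\si_A$.

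The left-hand side of \eqref{eq:dual} is continuous in $A,B_1,\dots,B_N$ with respect to the Hausdorff metric, because support measures are weakly continuous \cite[Section~4.2]{schneider}. Smooth convex bodies are dense \cite[Section~3.4]{schneider}. So, we may assume that all these bodies are smooth.

For a smooth $B$, take $T$ from Theorem~A and put $\xii(\x):=T(\x)-\x$. Define continuous nonnegative functions
\begin{alignat*}{2}
	e_0^B(\x)&:=\tfrac12\|\xii(\x)\|^2+\FF(T'(\x))&\quad&\text{for }\x\in A,\\
	e_1^B(\x)&:=h_B(\nn(\x))-\ip{T(\x)}{\nn(\x)}=f_B(\nn(\x))-\ip{\xii(\x)}{\nn(\x)}&&\text{for }\x\in\partial A.
\end{alignat*}
The identity in Theorem~A can be rewritten as
\begin{equation*}
	\ln\frac{\ga_n(B)}{\ga_n(A)}=\operatorname{div}\xii(\x)-\ip\x{\xii(\x)}-e_0^B(\x).
\end{equation*}
Integrating it over $A$ with respect to $\ga_n$ and using the divergence theorem, we get
\begin{equation}\label{eq:ident}
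	\Delta_B=\int_Ae_0^B\,d\ga_n+\int_{\partial A}e_1^B\,\vpi_n\,d\HH.
\end{equation}

Apply Lemma~\ref{lem:loc} with
\begin{equation*}
	E_0=\sum_j\pi_je_0^{B_j},\qquad E_1=\sum_j\pi_je_1^{B_j}+\eta(\nn),
\end{equation*}
and let $\uu:=\nn(\x_0)$ and $c:=\ip\uu\thh$. Since $A$ is strictly convex and contains the points $\x_0+s(z)\thh$ with $s(z)<0$, we have $c>0$.

Let $B$ be any one of the $B_j$, with the corresponding $T$ and $\xii$. Put
\begin{equation*}
	t:=f_B(\uu),\qquad y(z):=\ip{\xii(\x(z))}\uu,\qquad L(z):=\FF\big(T'(\x(z))\big).
\end{equation*}
We have $T(\x(z))\in B$, $\ip{\x_0}\uu=h_A(\uu)$, and $-s(z)\le b-z$. Therefore,
\begin{equation*}
	y(z)\le h_B(\uu)-h_A(\uu)-c\,s(z)\le t+c(b-z),
\end{equation*}
which is \eqref{eq:obst}. Also, $y'(z)=s'(z)\ip{(T'(\x(z))-I_n)\thh}\uu$, so that \eqref{eq:L} holds by Lemma~\ref{lem:matrix} with $\tau=s'(z)$. Finally, $e_0^B(\x(z))\ge y(z)^2/2+L(z)$ and $e_1^B(\x_0)=t-y(b)$. So, by Lemma~\ref{lem:1d},
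\begin{equation*}
	\int_{-\infty}^be_0^B(\x(z))\,\vpi(z)\,dz+\vpi(b)\,e_1^B(\x_0)\ge\Phi(b)\,D_b(f_B(\uu)).
\end{equation*}
Summing over $B=B_j$ with the weights $\pi_j$ and using \eqref{eq:loc} and \eqref{eq:ident}, we see that the expression in the brackets in \eqref{eq:dual} is at most $\ep$ at this $\uu$. As $\ep>0$ is arbitrary, \eqref{eq:dual} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $A$ is bounded, apply Theorem~\ref{th:bodies} with $B=A+\vv$. Then $h_B(\uu)-h_A(\uu)=\ip\uu\vv$ and, by the divergence theorem, $\int\uu\,\si_A(d\uu)=-\ga_n(A)\,\mm_A$. This gives \eqref{eq:main}.

In general, let $A_R$ be the intersection of $A$ with the centered closed ball $K_R$ of a large radius $R$. Then $\si_{A_R}\le\si_A+\si_{K_R}$, and the total mass of $\si_{K_R}$ tends to $0$ as $R\to\infty$. Also, $\ga_n(A_R+\vv)\to\ga_n(A+\vv)$ for each $\vv$, and $\mm_{A_R}\to\mm_A$. Since $D_b(t)$ is continuous in $(b,t)$, any weak limit point of the measures $\nu_{A_R}$ has the required properties.

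Inequality \eqref{eq:prod} is obtained by adding the inequalities \eqref{eq:main} for $\vv$ and $-\vv$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geom}]
By \eqref{eq:main}, Tonelli's theorem, \eqref{eq:D}, and the condition $\E\V=\0$,
\begin{equation*}
	\E\ln\ga_n(A+\V)\le\int\big[\ln\Phi(b)-\E D_b(\ip\uu\V)\big]\,\nu(d\uu)=\int\E\ln\Phi(b+\ip\uu\V)\,\nu(d\uu),
\end{equation*}
with the value $-\infty$ allowed. It remains to note that $\ga_n(H_\uu+\vv)=\Phi(b+\ip\uu\vv)$.
\end{proof}

For the proof of Theorem~\ref{th:arith}, introduce the even functions
\begin{equation*}
	G(t):=\Phi(b+t)+\Phi(b-t),\qquad\Lambda(t):=\ln\big[\Phi(b+t)\,\Phi(b-t)\big].
\end{equation*}
On $[0,\infty)$, the function $\Lambda$ is strictly decreasing, while $G$ is nonincreasing if $b\ge0$ and nondecreasing if $b\le0$.

\begin{lemma}\label{lem:convex}
If $b\ge0$, then $G(t)$ is a convex function of $\Lambda(t)$.
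\end{lemma}

\begin{proof}
If $b=0$, then $G$ is constant. Let $b>0$. Since $G'$ and $\Lambda'$ are negative on $(0,\infty)$, we have to show that $\Lambda'/G'$ is nondecreasing there. With $R:=1/\Phi$,
\begin{align*}
	\frac{\Lambda'(t)}{G'(t)}&=\frac{e^{bt}R(b-t)-e^{-bt}R(b+t)}{e^{bt}-e^{-bt}}\\
	&=\frac{R(b-t)+R(b+t)}2+t\coth(bt)\cdot\frac1{2t}\int_{b-t}^{b+t}(-R')\,dz.
\end{align*}
The first summand is nondecreasing in $t$, because $R$ is convex. The factor $t\coth(bt)$ is positive and increasing. The function $-R'=\vpi/\Phi^2$ is positive, and it is convex, because
\begin{equation*}
	\frac{R'''}{R'}=(\rho+\la)^2+2\la\rho-1>0
\end{equation*}
by \eqref{eq:la} and \eqref{eq:samp}. So, the average of $-R'$ over $[b-t,b+t]$ is positive and nondecreasing in $t$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:arith}]
By Theorem~C,
\begin{equation}\label{eq:ehr}
	\ga_n(A+\vv)\le\Phi(b+\ip\dv\vv)\quad\text{for all }\vv,\qquad\text{where }\dv:=-\frac1{\vpi(b)}\int_A\x\,\ga_n(d\x).
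\end{equation}

(i) Fix $\vv$, put $g_\pm:=\ga_n(A\pm\vv)$, and define $t_0\ge0$ by $\Lambda(t_0)=\int\Lambda(\ip\uu\vv)\,\nu(d\uu)$. By Lemma~\ref{lem:convex} and Jensen's inequality, $G(t_0)\le\int G(\ip\uu\vv)\,\nu(d\uu)$. So, it is enough to show that $g_++g_-\le G(t_0)$.

If $|\ip\dv\vv|\ge t_0$, this follows from \eqref{eq:ehr} and the monotonicity of $G$. Otherwise, \eqref{eq:ehr} gives $g_\pm\le\Phi(b+t_0)$, so that $(\Phi(b+t_0)-g_+)(\Phi(b+t_0)-g_-)\ge0$. Since $g_+g_-\le\Phi(b+t_0)\Phi(b-t_0)$ by \eqref{eq:prod}, we conclude that
\begin{equation*}
	g_++g_-\le\Phi(b+t_0)+\frac{g_+g_-}{\Phi(b+t_0)}\le G(t_0).
\end{equation*}

(ii) By the symmetry of $\V$,
\begin{equation*}
	2\P(\ZZ+\V\in A)=\E\big[\ga_n(A+\V)+\ga_n(A-\V)\big],
\end{equation*}
and in particular $2\P(\ZZ+\V\in H_\uu)=\E G(\ip\uu\V)$, which is continuous in $\uu$. If $b\ge0$, it remains to apply part~(i). Let $b<0$, and write $\dv=\|\dv\|\,\uu$ with $\uu\in\Sph$. By the Neyman--Pearson lemma, $H_\uu$ minimizes the integral of $\ip\x\uu$ among all sets of measure $\Phi(b)$, whence $\|\dv\|\le1$. So, by \eqref{eq:ehr}, for all $\vv$
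\begin{equation*}
	\ga_n(A+\vv)+\ga_n(A-\vv)\le G(\ip\dv\vv)\le G(\ip\uu\vv).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sym}]
For any symmetric Borel set $K$,
\begin{equation}\label{eq:cosh}
	\ga_n(K+\vv)=e^{-\|\vv\|^2/2}\int_K\cosh\ip\vv\x\,\ga_n(d\x)\ge e^{-\|\vv\|^2/2}\ga_n(K).
\end{equation}
Among sets of a given measure, the integral here is least for a symmetric slab orthogonal to $\vv$. This proves the first inequality in \eqref{eq:sym}.

Since $\ga_n(A-\vv)=\ga_n(A+\vv)$, the second inequality in \eqref{eq:sym} will follow from \eqref{eq:prod} once we show that
\begin{equation}\label{eq:two}
	\Phi(b+t)\,\Phi(b-t)\le\psi_q(t)\le\psi_p(t/\sqrt2\,)^2
\end{equation}
for all real $t$, where $q$ is defined by $\psi_q(0)=\Phi(b)^2$. The right inequality in \eqref{eq:two} is the first inequality in \eqref{eq:sym}, applied to the square $[-p,p]^2$ and the shift $(t,t)/\sqrt2$.

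To prove the left one, note that, by \eqref{eq:samp},
\begin{equation*}
	\frac\partial{\partial z}\ln\frac{\Phi(z+t)\Phi(z-t)}{\Phi(z)^2}=\la(z+t)+\la(z-t)-2\la(z)\ge0.
\end{equation*}
At $z=0$ the ratio under the logarithm is $4\Phi(t)\Phi(-t)=1-\ga_2([-|t|,|t|]^2)$. This is at most $e^{-t^2/2}$, since the square contains the disk of radius $|t|$. Hence,
\begin{equation}\label{eq:neg}
	\Phi(z+t)\,\Phi(z-t)\le e^{-t^2/2}\,\Phi(z)^2\quad\text{for }z\le0.
\end{equation}
If $b\le0$, then the left inequality in \eqref{eq:two} follows from \eqref{eq:neg} and \eqref{eq:cosh}. If $b>0$, then
\begin{equation*}
	\Phi(b+t)\,\Phi(b-t)=\psi_b(t)+\Phi(-b+t)\,\Phi(-b-t).
\end{equation*}
For $t=0$ this identity shows that the set $K=\{x\in\R\colon b<|x|\le q\}$ has measure $\Phi(-b)^2$. So, by \eqref{eq:neg} and \eqref{eq:cosh},
\begin{equation*}
	\Phi(-b+t)\,\Phi(-b-t)\le e^{-t^2/2}\ga_1(K)\le\ga_1(K+t)=\psi_q(t)-\psi_b(t),
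\end{equation*}
and \eqref{eq:two} is proved.

The third inequality in \eqref{eq:sym} is Jensen's inequality for the function $x\mapsto\ln\psi_p(\sqrt x)$. To see that this function is concave, write, for $t>0$,
\begin{equation*}
	-\frac{t\,\psi_p(t)}{\psi_p'(t)}=\frac{\int_0^p\vpi(x)\cosh tx\,dx}{\vpi(p)\int_0^p\cosh tx\,dx}.
\end{equation*}
The probability densities on $[0,p]$ proportional to $\cosh tx$ increase with $t$ in the likelihood ratio order, and $\vpi$ decreases on $[0,p]$. So, the displayed positive ratio decreases in $t$. Hence so does $\psi_p'(t)/(t\,\psi_p(t))$, which is the required concavity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:H}]
Let $\tilde A:=\Si^{-1/2}A$ and $\vv:=\Si^{-1/2}\muu$, so that $1-\be(\muu)=\P(\ZZ+\vv\in\tilde A)$. For $\tilde A$ we have $b=z_\al$ and $p=z_{\al/2}$. If $\uu\in\Sph$ and $\av=\Si^{-1/2}\uu$, then $\ip\av{\Si\av}=1$, and $\ip\av\Y$ is normal with mean $\ip\uu\vv$ and variance $1$. So, part~(i) is a restatement of Theorem~\ref{th:arith}(ii).

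For part~(ii), take $\av=\Si^{-1/2}\U$, where $\U$ has distribution $\nu_{\tilde A}$. By Theorem~\ref{th:sym} and the inequality between the geometric and arithmetic means,
\begin{equation*}
	1-\be(\muu)\le\E\psi_p\big(\ip\U\vv/\sqrt2\,\big),
\end{equation*}
which is \eqref{eq:H}. If $A$ is the polyhedron described in part~(ii), then $\si_{\tilde A}$, and hence $\nu_{\tilde A}$, is concentrated on the vectors $\pm\Si^{1/2}\av_i$. The sign of $\av$ does not affect \eqref{eq:H}.
\end{proof}

\end{document}
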